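# Limits of Causal Discovery with Mixed Linear and Nonlinear Additive Noise Models: Every Set of Causal Orders Occurs

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive Gaussian noise model with linear or nonlinear mechanisms need not determine its directed acyclic graph (DAG), but it can reveal more than the Markov equivalence class. Existing methods report this information as a partially directed graph, which is known to be exact when mechanisms are additive in the parents. This paper shows that no compact description exists once parents may interact. For every nonempty set $\Pi$ of orders of $m\ge2$ variables, we construct a faithful distribution, with $2\lceil\log_2|\Pi|\rceil+1$ further observed variables, whose compatible DAGs correspond one-to-one to $\Pi$. The total number of variables is optimal up to a constant factor in the worst case. It follows that $d$ variables carry $2^{2^{\Theta(d)}}$ distribution equivalence classes. Moreover, for each output format of polynomial length, some distribution has only polynomially many compatible DAGs, yet every output containing them retains 99% of the orders of $d-O(\log d)$ variables. These are worst-case results. The basic examples have complete DAGs and finely tuned mechanisms that are smooth but not analytic.

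**Keywords:** Causal Discovery; Additive Noise Models; Distribution Equivalence; Identifiability; Lower Bounds

## 1. Introduction

Observational data often leave several causal graphs possible. The complete answer to a causal discovery problem is then the set of all DAGs that could have produced the data, called the distribution equivalence class. For faithful linear Gaussian models this is the Markov equivalence class. For additive Gaussian noise models that are nonlinear in every parent, it is a single DAG under mild regularity (Peters et al., 2014). Both answers can be drawn as one graph.

Liu et al. (2024) study additive noise models (ANMs) in which each mechanism is either linear or an arbitrary twice continuously differentiable nonlinear function. Their algorithm, LNMIX, inspects Jacobians of the score function, applies Meek's rules, and returns a partially directed acyclic graph (PDAG). Its aim is to go as far beyond the Markov equivalence class as possible while remaining scalable. One might hope that further orientation rules would capture everything the distribution determines. For mechanisms that are sums of univariate functions, a PDAG does suffice (Rothenhäusler et al., 2018).

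In this paper we show that, in the full model of Liu et al., neither a PDAG nor any other output of polynomial length suffices. Our examples have one root that smoothly modulates the means and linear coefficients of all the other variables. Their mechanisms are thus nonlinear, but they are neither additive nor nonlinear in each parent separately.

The contributions are the following.

- **Every set of orders occurs.** Any nonempty set $\Pi$ of orders of $m\ge2$ variables is the restriction of a distribution equivalence class with exactly $|\Pi|$ members on $d=m+2\lceil\log_2|\Pi|\rceil+1$ variables. The distribution is faithful. It has total variation distance $\Omega(1/(m|\Pi|+d^2))$ from every model with any other causal order (Theorem 1).
- **The answer can be exponentially long.** Describing a class takes $2^{\Theta(d)}$ bits in the worst case. We also give upper and lower bounds exponential in the largest undirected clique of the essential graph (Theorem 2).
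- **Short answers can be almost uninformative.** For every format of polynomial length, there is a distribution that excludes all but polynomially many DAGs, while every sound output retains almost all orders of $d-O(\log d)$ variables. This holds even if the distribution is known exactly (Theorem 3).

## 2. Related Work

**Graphical descriptions of equivalence classes.** A Markov equivalence class is represented by its essential graph (Verma and Pearl, 1990; Meek, 1995; Andersson et al., 1997). Hoyer et al. (2008) give a similar representation for linear models with both Gaussian and non-Gaussian noise. The closest work is Rothenhäusler et al. (2018), on Gaussian noise and additive mechanisms with linear or nonlinear components. Under faithfulness, their class consists of the consistent extensions of one PDAG (their Theorem 2.1) and is connected by reversals of covered linear edges (Theorem 2.2). Their possible causal orders are exactly those obeying a list of pairwise precedences (Theorem 2.4). All three conclusions fail when interactions are allowed, and the number of classes grows from $2^{O(d^2)}$ to doubly exponential.

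**Score Jacobians and varying coefficients.** Rolland et al. (2022) find leaves through constant diagonal entries of the score's Jacobian. Liu et al. (2024) and Montagna et al. (2025) extend the use of the score to models with linear parts. Zhou et al. (2022) study linear Gaussian models whose coefficients depend on a covariate, and identify the order when certain conditional variances vary with it. Our Lemma 1 rests on the same principle. We use it to prescribe which orders remain possible.

**Lower bounds.** Franquesa Monés et al. (2026) show that the number of conditional independence tests needed to learn an essential graph is exponential in its largest undirected clique. There the answer is short and the tests are restricted, whereas our bounds concern the answer itself. Doubly exponential counts are known for abstract independence structures (Boege and Kahle, 2020), but the distributions in Theorem 1 have no conditional independences at all. Combining distributions so that only their shared constraints survive is a familiar device in the study of independence (Geiger and Pearl, 1993). We use an analogue for conditional variances.

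Section 3 fixes the model, Section 4 gives the construction, and Section 5 derives the lower bounds. Section 6 concludes, and the appendices contain the proofs.

## 3. Preliminaries

Let $\mathcal G$ be a DAG on a vertex set $\mathbf V$ of size $d$, with parent sets $\mathrm{PA}_j$. An *order* lists the elements of a finite set, and $\mathcal G_\tau$ is the complete DAG with topological order $\tau$. We write $[m]=\{1,\dots,m\}$, $e_x$ for a coordinate vector, $\oplus$ for a block diagonal sum, and $\mathrm{TV}$ for total variation distance. Smooth means $C^\infty$.

**Model definition.** As in Equation (1) of Liu et al. (2024), a *mixed ANM* on $\mathcal G$ is

$$X_j=f_j(X_{\mathrm{PA}_j})+N_j,\qquad j\in\mathbf V. \tag{1}$$

The noises $N_j\sim\mathcal N(0,\sigma_j^2)$ are independent, with $\sigma_j>0$. Each $f_j$ is twice continuously differentiable and may be linear or nonlinear. Let $\mathcal M(\tau)$ be the set of distributions generated by (1) on a DAG with topological order $\tau$.

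**Definition 1 (Distribution equivalence class).** For a distribution $P$, let $\mathcal D(P)$ be the set of DAGs $\mathcal G$ such that a mixed ANM on $\mathcal G$ generates $P$ and $P$ is faithful to $\mathcal G$. A *class* is a nonempty set of this form.

Members of a class have the same d-separations, so they share an essential graph.

**An illustrative example.** Let $g(z)=\frac12\sqrt{3-\sin^2z}$, let $N_3$ have variance $1/4$, and let the other noises have variance $1$. Consider

$$\begin{aligned}
X_0&=N_0,\qquad X_1=N_1,\qquad X_2=\sin(X_0)\,X_1+N_2,\\
X_3&=g(X_0)\,X_1+\frac{(1-g(X_0))\sin X_0}{1+\sin^2X_0}\,X_2+N_3 .
\end{aligned}$$

Given $X_0$, both $X_1$ and $X_3$ have variance $1$ and covariance $\sin X_0$ with $X_2$. Exchanging them preserves the distribution, so both $(0,1,2,3)$ and $(0,3,2,1)$ are possible orders. Vertex $2$ cannot directly follow $0$ at the start, because $\mathrm{Var}(X_2\mid X_0)$ varies. The pair $\{1,3\}$ thus encodes a binary choice. Our construction nests such choices and adjusts the means to obtain faithfulness.

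## 4. Prescribing the Equivalence Class

In this section we add $r$ pairs of *selector* vertices $a_k^0,a_k^1$ and a root $0$ to $[m]$. Put $W_0=[m]$, $W_k=W_{k-1}\cup\{a_k^0,a_k^1\}$ and $\mathbf V=\{0\}\cup W_r$. For $t\in\{0,1\}^k$ and an order $\pi$ of $[m]$, define the *nested order*

$$\langle t,\pi\rangle=\big(a_k^{t_k},\dots,a_1^{t_1},\ \pi,\ a_1^{1-t_1},\dots,a_k^{1-t_k}\big).$$

**Theorem 1.** *Let $m\ge2$, $r\ge0$ and $d=m+2r+1$. Let $T\subseteq\{0,1\}^r$ be nonempty. For each $t\in T$ choose any order $\pi_t$ of $[m]$, and put $\tau_t=(0,\langle t,\pi_t\rangle)$. There is a distribution $P$ on $\mathbb R^d$ with the following properties.*

*(i) $P$ satisfies no conditional independence, and $\mathcal D(P)=\{\mathcal G_{\tau_t}:t\in T\}$. Each of these DAGs generates $P$ with smooth mechanisms that are affine in the remaining parents once $X_0$ is fixed.*

*(ii) If $\tau$ is not one of the $\tau_t$ and $P'\in\mathcal M(\tau)$, then $\mathrm{TV}(P,P')\ge\gamma/(m2^r+d^2)$, where $\gamma>0$ is an absolute constant.*

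To realize a set $\Pi$, take $r=\lceil\log_2|\Pi|\rceil$ and let $t\mapsto\pi_t$ be a bijection from $T$ onto $\Pi$. For example, let $\Pi$ consist of an order and its reverse. For every $d\ge5$ this gives a class of two DAGs that disagree on every edge not incident to the root. The most informative sound PDAG then has $(d-1)!$ consistent extensions.

The construction has three steps. We reduce the problem to covariance matrices, make a change of covariance depend on a string of selectors, and combine the resulting constraints.

### 4.1. Reading Causal Orders from Conditional Variances

Let $\Sigma$ be a positive definite matrix indexed by $W$, and let $\tau$ be an order of $W$. The *pivot* of $x$ is the conditional variance of coordinate $x$ given its predecessors in $\tau$, under $\mathcal N(0,\Sigma)$.

**Lemma 1.** *Let $P$ be the law of $(X_0,X_W)$, where $X_0\sim\mathcal N(0,1)$ and $X_W\mid X_0=z\sim\mathcal N(\mu(z),\Sigma(z))$. Suppose $\mu$ and $\Sigma$ are smooth and $\Sigma$ is positive definite. Then $P\in\mathcal M((0,\tau))$ if and only if all pivots of $\tau$ in $\Sigma(z)$ are constant in $z$. In that case the mechanisms are smooth, and affine for fixed $z$.*

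The proof is in Appendix A. We therefore need curves of matrices along which the desired orders, and no others, have constant pivots. An *arc* is a smooth map from $[0,1]$ to the positive definite matrices.

### 4.2. Making a Constraint Depend on the Selectors

The next lemma adds a pair of selectors. Either one can come first, and the covariance left on the old variables depends on which one does.

**Lemma 2.** *Let $C$ be positive definite on $W$. Suppose $u_0^\top C^{-1}u_0=u_1^\top C^{-1}u_1=1-h$ and $0<\omega<h$. On $W\cup\{a^0,a^1\}$ define*

$$E_\omega(C,u_0,u_1)=\begin{pmatrix}C&u_0&u_1\\u_0^\top&1&\rho\\u_1^\top&\rho&1\end{pmatrix},\qquad \rho=u_0^\top C^{-1}u_1+\sqrt{h(h-\omega)}. \tag{2}$$

*This matrix is positive definite, with determinant $h\omega\det C$. For $c\in\{0,1\}$ and any order $\tau$ of $W$, the pivots of $(a^c,\tau,a^{1-c})$ are $1$, then the pivots of $\tau$ in $C-u_cu_c^\top$, then $\omega$.*

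In particular $E_\omega(C,0,0)=C\oplus R_\omega$, where $R_\omega$ is the $2\times2$ correlation matrix with off-diagonal entry $\sqrt{1-\omega}$.

**Definition 2 (Switch).** A *switch* is a pair of arcs $(Q,Q')$ such that $Q(0)=Q'(0)$, $\det Q(s)=\det Q'(s)$ for all $s$, and the two arcs agree outside the row and column of one fixed vertex.

**Lemma 3.** *Let $(Q,Q')$ be a switch on $W$ and let $c\in\{0,1\}$. For every sufficiently small $\omega>0$ there is a switch $(\widehat Q,\widehat Q')$ on $W\cup\{a^0,a^1\}$, starting at $Q(0)\oplus R_\omega$, such that every order $(a^{c'},\tau,a^{1-c'})$ satisfies the following.*

*(i) Its first pivot is $1$ and its last pivot is $\omega$ on both arcs.*

*(ii) In $\widehat Q(s)$, its other pivots are those of $\tau$ in $Q(s^2)$.*

*(iii) In $\widehat Q'(s)$, its other pivots are those of $\tau$ in $Q'(s^2)$ if $c'=c$, and those of $\tau$ in $Q(s^2)$ otherwise.*

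Both lemmas are proved in Appendix B. The output of Lemma 3 is again a switch, so the lemma can be iterated. After $r$ steps, a change of covariance on $[m]$ affects the nested orders of exactly one of the $2^r$ selector strings. This lets $2r$ variables carry $2^r$ independent constraints.

### 4.3. Combining the Constraints

**Lemma 4.** *In the setting of Theorem 1, let $\mathcal O=\{\langle t,\pi_t\rangle:t\in T\}$. There is a nonempty family of at most $m2^r+r(m+r)$ arcs on $W_r$, all starting at one matrix $B$, with the following properties.*

*(i) Every order in $\mathcal O$ has constant pivots on every arc.*

*(ii) Every other order of $W_r$ has, on some arc, a pivot whose value at $s=1$ is at least $5/4$ times its value at $s=0$.*

*(iii) For distinct $x,y\in W_r$ and $S\subseteq W_r\setminus\{x,y\}$, the conditional covariance of $x$ and $y$ given $S$ is nonzero somewhere on some arc.*

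The proof is in Appendix C. To obtain Theorem 1, we let $\Sigma(z)$ travel out and back along each arc in turn. We then choose $\mu(z)$ to force vertex $0$ to be first and to remove any remaining independences. Appendix D gives the details.

## 5. Lower Bounds

**Length of an exact answer.** Let $K(d,q)$ count the classes on $d$ labelled vertices whose essential graph has no undirected clique with more than $q$ vertices.

**Theorem 2.** *For $3\le q\le d$,*

$$\lfloor d/q\rfloor\,2^{\lfloor (q-3)/2\rfloor}\ \le\ \log_2K(d,q)\ \le\ d^2+dq\,2^{q-1}.$$

*In particular, mixed ANMs on $d$ variables have $2^{2^{\Theta(d)}}$ classes.*

The upper bound also shows that Theorem 1 uses nearly as few variables as possible.

**Corollary 1.** *Let $1\le n\le m!/2$. Suppose every set of $n$ orders of $[m]$ is obtained by restricting to $[m]$ some class on at most $d$ variables, where $d\ge3$. Then $d^22^d\ge n$. Hence the number of variables needed to realize all nonempty sets of orders of $[m]$ lies between $(1-o(1))\,m\log_2m$ and $(2+o(1))\,m\log_2m$.*

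Both statements are proved in Appendix E.

**Quality of a short answer.** A method may settle for a superset of the class. A *$b$-bit format* is any map from $\{0,1\}^b$ to sets of DAGs on $\mathbf V$. The *retained fraction* of such a set is the fraction of the $m!$ orders $\pi$ for which some member induces $\mathcal G_\pi$ on $[m]$.

**Theorem 3.** *Let $m\ge2$, $b\ge1$ and $0<\varepsilon<1$. Put $n=\lceil b/\varepsilon^2\rceil$ and $d=m+2\lceil\log_2n\rceil+1$. For every $b$-bit format there is a distribution $P$ as in Theorem 1, with $|\mathcal D(P)|=n$, such that the following holds for all $\alpha\in[0,1]$. If a random output in this format contains each member of $\mathcal D(P)$ with probability at least $1-\alpha$, then its expected retained fraction is at least $1-\alpha-\varepsilon$.*

The proof is in Appendix F. Every member of $\mathcal D(P)$ could be the true graph. The hypothesis therefore holds for any method that retains the true DAG with probability $1-\alpha$ on all faithful mixed ANMs. For comparison, a method that ignores the data and returns all DAGs with probability $1-\alpha$, and none otherwise, has expected retained fraction $1-\alpha$.

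For fixed $\varepsilon$ and $b$ polynomial in $d$, we have $m=d-O(\log d)$. This covers PDAGs, which need at most $d(d-1)$ bits, and Boolean circuits of any fixed polynomial size.

The theorem also covers deterministic algorithms with unlimited output that see the data only through $J$ adaptively chosen score Jacobians, each entry being reported as zero, constant or varying. This is the information used by the rules of LNMIX. The transcript of such an algorithm has at most $2Jd^2$ bits and determines its output. By Theorem 2, recovering every class in this way requires $J=\Omega(2^{d/2}/d^2)$.

**Restricting the mechanisms.** Our examples rely on exact cancellations, which one could exclude by assumption. They remain limits of the models that such an assumption would keep.

**Proposition 1.** *Let $P$ be as in Theorem 1 and let $\mathcal G\in\mathcal D(P)$. Then $P$ is a total variation limit of faithful ANMs on $\mathcal G$ whose mechanisms are real analytic and nonlinear in each parent separately.*

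The proof is in Appendix G. Consider a method with a fixed sample size that retains the true DAG with probability $1-\alpha$ on all of these narrower models. By continuity in total variation, it satisfies the hypothesis of Theorem 3 when its data come from $P$.

## 6. Conclusion

With logarithmically many additional observed variables, any set of causal orders is exactly what some mixed ANM distribution leaves possible. Better orientation rules may improve LNMIX, but no PDAG or other short output can express all the identifiable information in its model. A guarantee of that kind needs further assumptions, such as additive mechanisms or small undirected cliques.

Our bounds concern the whole class in the worst case. They do not address typical models, the search for one compatible DAG, or the list of individually identifiable edges. We have not determined the number of classes for analytic mechanisms. The exact growth of $\log_2\log_2K(d,d)$, which lies between $d/2-O(1)$ and $d+O(\log d)$, also remains open.

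## Appendix A. Proof of Lemma 1

*Proof.* Let $S$ be the set of predecessors of $x$ in $\tau$. Given $X_0=z$ and $X_S=y$, the variable $X_x$ is Gaussian. Its variance is the pivot of $x$ in $\Sigma(z)$, and its mean is

$$\mu_x(z)+\Sigma_{xS}(z)\,\Sigma_{SS}(z)^{-1}\big(y-\mu_S(z)\big).$$

**(Sufficient Condition).** If the pivots are constant, use these means as mechanisms and the pivots as noise variances. The resulting model has the same successive conditional laws as $P$.

**(Necessary Condition).** If $P\in\mathcal M((0,\tau))$, each pivot equals a noise variance for almost every $z$. By continuity it does so for every $z$. □

## Appendix B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The Schur complement of $C$ in (2) is

$$\begin{pmatrix}h&\sqrt{h(h-\omega)}\\ \sqrt{h(h-\omega)}&h\end{pmatrix}.$$

It is positive definite with determinant $h\omega$, which proves the first claim. The variance of $a^c$ is $1$, and conditioning on $a^c$ leaves covariance $C-u_cu_c^\top$ on $W$. The variance of either selector given all other coordinates is $h-(h-\omega)=\omega$. □

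*Proof of Lemma 3.* Let $\Delta=Q'-Q$, which is supported on the row and column of a vertex $x$. Then

$$\Delta=e_xw^\top+we_x^\top,\qquad w=\Delta e_x-\tfrac12\Delta_{xx}e_x .$$

The vector $w(s)$ is smooth and $w(0)=0$. Hence

$$y(s)=\frac{w(s^2)}{s}=s\int_0^1\frac{dw}{ds}(\theta s^2)\,d\theta$$

is smooth on $[0,1]$, with $y(0)=0$. Put

$$u=\frac{y+se_x}{\sqrt2},\qquad v=\frac{y-se_x}{\sqrt2}.$$

Then $uu^\top-vv^\top=s(e_xy^\top+ye_x^\top)=\Delta(s^2)$. We can therefore define the positive definite matrix

$$C(s)=Q(s^2)+uu^\top=Q'(s^2)+vv^\top .$$

The matrix determinant lemma and the equality $\det Q=\det Q'$ give

$$1-u^\top C^{-1}u=\frac{\det Q(s^2)}{\det C(s)}=1-v^\top C^{-1}v .$$

Call this common value $h(s)$. It is positive and continuous on $[0,1]$. For any $0<\omega<\min_sh(s)$, set

$$\widehat Q=E_\omega(C,u,u),\qquad
\widehat Q'=\begin{cases}E_\omega(C,v,u),&c=0,\\E_\omega(C,u,v),&c=1.\end{cases}$$

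Both maps are smooth because $h>\omega$. By Lemma 2 they are positive definite with equal determinants. They agree outside the row and column of $a^c$. Since $u(0)=v(0)=0$, both start at $Q(0)\oplus R_\omega$. Thus they form a switch.

Claims (i)–(iii) follow from Lemma 2, because $C-uu^\top=Q(s^2)$ and $C-vv^\top=Q'(s^2)$. □

## Appendix C. Proof of Lemma 4

*Proof.* Let $B_0=I+\mathbf 1\mathbf 1^\top$ on $[m]$. We will choose $\omega_1,\dots,\omega_r$ successively, and put $B_k=B_{k-1}\oplus R_{\omega_k}$ and $B=B_r$.

**Step 1: forcing one precedence.** For distinct $i,j\in[m]$, let $H_{ij}(s)$ be the covariance obtained from $Y\sim\mathcal N(0,B_0)$ by replacing $Y_j$ with $Y_j+sY_i$. This preserves the determinant and changes only row and column $j$. So the constant arc $B_0$ and the arc $H_{ij}$ form a switch.

If $i$ precedes $j$ in an order $\pi$, all pivots of $\pi$ are constant on $H_{ij}$. Indeed, the span of each initial segment of variables is unchanged, and so is each regression residual.

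Suppose instead that $j$ precedes $i$, and let $S$ be the set of predecessors of $j$. Conditioning on $Y_S$ leaves covariance

$$I+\eta\mathbf 1\mathbf 1^\top,\qquad \eta=\frac1{1+|S|}, \tag{3}$$

on the other coordinates. The pivot of $j$ is therefore $1+\eta$ at $s=0$ and $2+4\eta$ at $s=1$, so it at least doubles.

**Step 2: attaching precedences to strings.** For $t\in T$, let $F_t$ be the set of the $m-1$ pairs $(i,j)$ such that $j$ directly follows $i$ in $\pi_t$. For $t\notin T$, let $F_t=\{(1,2),(2,1)\}$.

For every $t\in\{0,1\}^r$ and $(i,j)\in F_t$, start from the switch $(B_0,H_{ij})$ and apply Lemma 3 for $k=1,\dots,r$, using $c=t_k$ at stage $k$. At each stage there are finitely many switches, and they depend only on $\omega_1,\dots,\omega_{k-1}$. We can thus use one $\omega_k$ for all of them. We take it small enough that also

$$\omega_k\le\frac3{16},\qquad \frac{3}{4\omega_k}-1\ge2\max_{x\in W_{k-1}}(B_{k-1}^{-1})_{xx}. \tag{4}$$

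By induction with Lemma 3, the switch after stage $k$ starts at $B_k$, and every nested order $\langle t',\pi\rangle$ of $W_k$ has the following pivots.

- On both arcs, its first $k$ pivots are $1$ and its last $k$ pivots are $\omega_1,\dots,\omega_k$.
- On the second arc, if $t'=(t_1,\dots,t_k)$, its middle pivots are those of $\pi$ in $H_{ij}(s^{2^k})$.
- In all other cases, its middle pivots are those of $\pi$ in $B_0$.

Put the second arc of each final switch into our family. This gives at most $m2^r$ arcs. By Step 1, a nested order $\langle t',\pi\rangle$ has constant pivots on the arc for $(t,i,j)$ unless $t'=t$ and $j$ precedes $i$. In that case one pivot at least doubles.

**Step 3: forcing the order to be nested.** Fix $k\in[r]$ and $x\in W_{k-1}$, and write $\omega=\omega_k$. Define $\ell>0$ by

$$\ell^2(B_{k-1}^{-1})_{xx}=\frac3{4\omega}-1,$$

so that $\ell^2\ge2$ by (4). Put $u=s\ell e_x$ and $C=B_{k-1}+uu^\top$. Then

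$$h(s)=1-u^\top C^{-1}u=\frac1{1+s^2\ell^2(B_{k-1}^{-1})_{xx}}$$

decreases from $1$ to $4\omega/3$. Hence

$$E_\omega(C,u,u)\oplus R_{\omega_{k+1}}\oplus\dots\oplus R_{\omega_r} \tag{5}$$

is an arc starting at $B$. Add it to the family. There are $\sum_{k=1}^r(m+2k-2)\le r(m+r)$ such arcs.

In a block diagonal matrix, a pivot depends only on the order within its block. By Lemma 2 and the identity $C-uu^\top=B_{k-1}$, every nested order has constant pivots on (5).

Now take an order in which $x$ does not lie between $a_k^0$ and $a_k^1$.

- Suppose $x$ precedes both. Within $W_{k-1}$, only the variance of $x$ changes along (5). The pivot of $x$ starts at a value at most $B_{xx}\le2$ and grows by $\ell^2\ge2$. It at least doubles.
- Suppose $x$ follows both. The two selectors are uncorrelated with every other vertex except $x$, so the pivot of the later selector is $1-\rho^2$. At $s=0$ this is $\omega$. At $s=1$ we have $\rho=1-\frac{4\omega}3+\frac{2\omega}3=1-\frac{2\omega}3$. Hence $1-\rho^2=\omega\big(\frac43-\frac{4\omega}9\big)\ge\frac54\omega$, by (4).

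**Step 4: verifying the three properties.** Property (i) follows from Steps 2 and 3.

For (ii), suppose no pivot of an order grows by a factor of at least $5/4$ on any arc. By Step 3, all of $W_{k-1}$ lies between $a_k^0$ and $a_k^1$ for every $k$. The order is therefore some $\langle t,\pi\rangle$. By Step 2, $i$ precedes $j$ for every $(i,j)\in F_t$. This forces $t\in T$ and $\pi=\pi_t$.

For (iii), first let $x,y\in[m]$. Their conditional covariance at $B$ is $1/(1+|S\cap[m]|)$, by (3). If $\{x,y\}=\{a_k^0,a_k^1\}$, it is $\sqrt{1-\omega_k}$.

In the remaining case we may assume $y=a_k^c$ and $x\in W_{k-1}$. Let $Y$ be a centred Gaussian vector with covariance (5) at $s=1$, and put $y'=a_k^{1-c}$. The residual of $Y_y$ given $Y_S$ is $Y_y$ if $y'\notin S$, and $Y_y-\rho Y_{y'}$ otherwise. Its covariance with $Y_x$ is $\ell$ or $(1-\rho)\ell$. Both are nonzero. □

## Appendix D. Proof of Theorem 1

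*Proof.* **The distribution.** Take the arcs of Lemma 4. Choose pairwise disjoint compact intervals: one interval $I_0$, an interval $I_Q$ for each arc $Q$, and an interval $I_A$ for each $A\subseteq W_r$ of size one or two. Since $r(m+r)\le d^2/4$, their number $L$ satisfies

$$L\le1+m2^r+r(m+r)+\binom d2\le m2^r+d^2 .$$

We choose each interval to have standard Gaussian probability $1/(2L)$.

For each $I_Q$ and $I_A$, take a smooth function $\chi_Q$ or $\chi_A$ from $\mathbb R$ to $[0,1]$ that equals $1$ on that interval and takes each value in $(0,1)$ exactly twice. Let the supports be compact, pairwise disjoint, and disjoint from $I_0$. Fix distinct numbers $\theta_A>0$, and let $\mathbf 1_A$ be the indicator vector of $A$. Set

$$\Sigma(z)=B+\sum_Q\big(Q(\chi_Q(z))-B\big),\qquad \psi(z)=\sum_A\theta_A\chi_A(z)\mathbf 1_A .$$

Both maps are smooth, and $\Sigma$ ranges over a compact set of positive definite matrices. Let $P$ be the distribution in Lemma 1 with $\mu=\lambda\psi$. We take $\lambda>0$ large enough to meet the finitely many requirements below.

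By Lemmas 1 and 4(i), $P\in\mathcal M(\tau_t)$ for every $t\in T$, with mechanisms of the stated form.

**No conditional independence.** It suffices to consider statements about two single variables. All marginal densities are positive and continuous, so any conditional independence would hold pointwise. Let $x,y\in W_r$ be distinct, and let $S\subseteq W_r$ exclude the variables being tested.

*Case 1: $X_x$ and $X_y$ given $(X_0,X_S)$.* The curve $\Sigma$ visits every point of every arc. By Lemma 4(iii), the conditional covariance is nonzero for some $z$.

*Case 2: $X_0$ and $X_x$ given $X_S$.* The mean of $X_x$ given $X_0=z$ and $X_S=0$ is $0$ for $z\in I_0$. It is $\lambda\theta_{\{x\}}\ne0$ for $z\in I_{\{x\}}$.

*Case 3: $X_x$ and $X_y$ given $X_S$.* Put $A=\{x,y\}$ and $U=A\cup S$. Let $p_\lambda$ be the density of $X_U$, and let $\varphi$ be the standard Gaussian density. For fixed $\xi\in\mathbb R^U$, dominated convergence gives

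$$\lim_{\lambda\to\infty}p_\lambda(\lambda\xi)=\int_{\{z:\ \psi_U(z)=\xi\}}\frac{\varphi(z)\,dz}{\sqrt{\det(2\pi\Sigma_{UU}(z))}} .$$

The limit is positive for $\xi=0$ and for $\xi=\theta_A\mathbf 1_A$, because of the intervals $I_0$ and $I_A$.

If $\psi_U(z)=\theta_Ae_x$, then $\chi_{A'}(z)=\theta_A/\theta_{A'}$ for some $A'\ne A$. This ratio is neither $0$ nor $1$, so there are only finitely many such $z$. The limit is thus zero for $\xi=\theta_Ae_x$, and likewise for $\xi=\theta_Ae_y$.

Conditional independence would imply

$$p_\lambda(0)\,p_\lambda(\lambda\theta_A\mathbf 1_A)=p_\lambda(\lambda\theta_Ae_x)\,p_\lambda(\lambda\theta_Ae_y),$$

which fails for all large $\lambda$.

**Orders that start with $x\ne0$.** Under any $P'\in\mathcal M(\tau)$ for such an order, $X_x$ is Gaussian. For $\xi\in\mathbb R$, let $J(\xi)=[\lambda\xi-\sqrt\lambda,\ \lambda\xi+\sqrt\lambda]$. As $\lambda\to\infty$,

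$$P\big(X_x\in J(\xi)\big)\to\Pr\big(\psi_x(X_0)=\xi\big).$$

This limit is at least $1/(2L)$ for $\xi=0$ and for $\xi=\theta_{\{x\}}$. It is zero for some $\xi^*$ strictly between them, since a distribution has only countably many atoms.

By unimodality, every Gaussian gives $J(\xi^*)$ at least the smaller of the masses that it gives $J(0)$ and $J(\theta_{\{x\}})$. Hence $2\,\mathrm{TV}(P,P')\ge1/(2L)-o(1)$, uniformly in $P'$. For large $\lambda$ we obtain $\mathrm{TV}(P,P')\ge1/(8L)$.

**Orders $(0,\tau)$ with $\tau\notin\mathcal O$.** By Lemma 4(ii), some vertex $x$ has pivot $v_0$ on $I_0$ and pivot $v_1\ge\frac54v_0$ on some $I_Q$. Let $P'\in\mathcal M((0,\tau))$ have noise variance $\sigma^2$ at $x$. One of $v_0,v_1$ differs from $\sigma^2$ by a factor of at least $\sqrt{5/4}$.

Two Gaussians with such a variance ratio, whatever their means, have total variation distance at least

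$$\gamma_0=\Pr\big((4/5)^{1/4}<|N|\le1\big)>0,\qquad N\sim\mathcal N(0,1).$$

To see this, compare their masses within one standard deviation of the mean of the narrower one.

Let $\nu,\nu'$ be the laws of the predecessors of $x$, including $X_0$, under $P$ and $P'$. Let $\kappa,\kappa'$ be the corresponding conditional laws of $X_x$. Then

$$\frac{\gamma_0}{2L}\le\mathrm{TV}(\nu\otimes\kappa,\nu\otimes\kappa')\le\mathrm{TV}(\nu\otimes\kappa,\nu'\otimes\kappa')+\mathrm{TV}(\nu',\nu)\le2\,\mathrm{TV}(P,P').$$

Together with the previous case, this proves (ii) with $\gamma=\min(\gamma_0/4,\,1/8)$.

Finally, a DAG with a missing edge entails a conditional independence, so only complete DAGs can generate $P$. By (ii), these are exactly the $\mathcal G_{\tau_t}$. Since $P$ has no conditional independences, it is faithful to each of them. This proves (i). □

## Appendix E. Proofs of Theorem 2 and Corollary 1

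*Proof of Theorem 2.* **(Upper Bound).** There are at most $2^{d^2}$ Markov equivalence classes. Fix the one that contains $\mathcal D(P)$. The distribution $P$ is Markov and faithful to each of its members. A member therefore lies in $\mathcal D(P)$ exactly when the following holds for every $j$:

> $(*)$ Given $X_{\mathrm{PA}_j}$, the variable $X_j$ is Gaussian with constant positive variance and twice continuously differentiable mean.

One bit for each possible pair $(j,\mathrm{PA}_j)$ thus determines $\mathcal D(P)$.

An essential graph is a chain graph whose undirected components are chordal (Andersson et al., 1997). In any member DAG, $\mathrm{PA}_j$ consists of the parents of $j$ in the essential graph and some of its undirected neighbours. These neighbours are pairwise adjacent, since otherwise they would form a v-structure, which the essential graph would orient. They lie in the chain component of $j$, so together with $j$ they form an undirected clique.

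A chordal graph has an ordering in which the later neighbours of each vertex form a clique. Counting cliques by their first vertex gives at most $d2^{q-1}$ nonempty undirected cliques. Each yields at most $q$ pairs $(j,\mathrm{PA}_j)$, which proves the upper bound.

**(Lower Bound).** Put $r=\lfloor(q-3)/2\rfloor$ and $m=q-1-2r\in\{2,3\}$. Apply Theorem 1 with $T=\{0,1\}^r$, letting each $\pi_t$ be either of two fixed orders. This gives $2^{2^r}$ distinct classes on $q$ vertices.

Place such distributions independently on $\lfloor d/q\rfloor$ disjoint blocks, and let the leftover variables be independent standard Gaussians. Two variables are conditionally independent given a set exactly when they do not share a block. The product is therefore faithful, and its essential graph consists of disjoint undirected $q$-cliques and isolated vertices. By $(*)$, its class is the product of the classes of the blocks. We obtain $2^{\lfloor d/q\rfloor2^r}$ distinct classes. □

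*Proof of Corollary 1.* Adding independent Gaussian variables only adds isolated vertices, so we may assume that there are exactly $d$ variables. Different sets of orders require different classes. Hence

$$2^n\le\Big(\frac{m!}{n}\Big)^n\le\binom{m!}{n}\le K(d,d)\le2^{d^2+d^22^{d-1}},$$

which gives $n\le d^22^d$. Taking $n=m!/2$ yields the asymptotic lower bound. Theorem 1 gives the upper bound $m+2\lceil\log_2m!\rceil+1$. □

## Appendix F. Proof of Theorem 3

*Proof.* For a string $w\in\{0,1\}^b$, let $\Pi_w$ be the set of orders of $[m]$ that it retains. Draw $\pi_1,\dots,\pi_n$ independently and uniformly from all orders of $[m]$. By Hoeffding's inequality, the bound

$$\frac{|\{i:\pi_i\in\Pi_w\}|}{n}\le\frac{|\Pi_w|}{m!}+\varepsilon \tag{6}$$

fails for a fixed $w$ with probability at most $e^{-2n\varepsilon^2}\le e^{-2b}$. Since $2^be^{-2b}<1$, some choice of the $\pi_i$ satisfies (6) for every $w$.

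Apply Theorem 1 with $r=\lceil\log_2n\rceil$, assigning these orders to $n$ distinct strings $t$. The class consists of $n$ distinct DAGs $\mathcal G_1,\dots,\mathcal G_n$, even if some $\pi_i$ coincide. If the output $w$ contains $\mathcal G_i$, then $\pi_i\in\Pi_w$. For a random output satisfying the hypothesis, the left side of (6) therefore has expectation at least $1-\alpha$. Taking expectations in (6) proves the claim. □

## Appendix G. Proof of Proposition 1

*Proof.* Let $f_j$ and $\sigma_j^2$ generate $P$ on $\mathcal G$. Every continuous function on Euclidean space is a uniform limit of real analytic functions (Whitney, 1934). Approximate each $f_j$ in this way, and add $\delta\sum_{i\in\mathrm{PA}_j}\sin x_i$. For each parent $i$, at most one value of $\delta$ makes the result affine in $x_i$. We thus obtain analytic mechanisms $\tilde f_j$ that are nonlinear in every parent and arbitrarily close to $f_j$ in the supremum norm.

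With the same noise variances, the resulting distribution $\tilde P$ satisfies

$$\mathrm{KL}(P\,\|\,\tilde P)\le\sum_j\frac{\|f_j-\tilde f_j\|_\infty^2}{2\sigma_j^2}.$$

By Pinsker's inequality, a sequence of such distributions converges to $P$ in total variation.

Suppose infinitely many of them were unfaithful to the complete DAG $\mathcal G$. Then one identity

$$\tilde p(x_i,x_j,x_S)\,\tilde p(x_S)=\tilde p(x_i,x_S)\,\tilde p(x_j,x_S)$$

would hold along a subsequence. Along a further subsequence, these marginal densities converge almost everywhere to those of $P$. Then $P$ would satisfy a conditional independence, contradicting Theorem 1(i). □
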